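# Limits of Global Error Bounds for D-Gap Functions of Strongly Monotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita, Taji and Fukushima proved that the square root of their generalized D-gap function is a global error bound for a strongly monotone variational inequality problem if the mapping is Lipschitz continuous, or if the feasible set is compact or the whole space. Huang and Ng showed by an example that these alternatives cannot simply be dropped. We determine how far they can be relaxed in dimension $n\ge2$, for continuously differentiable strongly monotone mappings and two classes of regularizing kernels. For kernels with a uniformly Lipschitz gradient, we characterize the valid moduli of an error bound for every closed convex set and every radial bound on the Jacobian. The linear modulus is valid only in the three known cases. For translation invariant kernels, which may be adapted to the set, exactly one new family appears. Some such kernel gives a global error bound for all the mappings if and only if the set is compact, is the whole space, or is a quasi-paraboloid, a set whose cross sections satisfy an explicit two-sided scaling condition.

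**Key words:** Variational inequality problems, D-gap function, global error bound, strong monotonicity, unbounded convex sets.

## 1. Introduction

Given a nonempty closed convex set $S\subset R^n$ and a mapping $F:R^n\to R^n$, the variational inequality problem (VIP) asks for a point $x^*\in S$ with

$$\langle F(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in S.$$

All mappings $F$ in this paper are continuously differentiable. We call $F$ strongly monotone if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ on $R^n$ for some $\mu>0$. In that case $x^*$ exists and is unique.

The regularized gap function is due to Fukushima [1]. Wu et al. [12] replaced its quadratic term by a general kernel $\phi$, which gives

$$\hat f_\alpha(x)=\max_{y\in S}\{\langle F(x),x-y\rangle-\alpha\phi(x,y)\}.\tag{1}$$

Peng [8] found that a difference of two regularized gap functions is an unconstrained merit function. Yamashita, Taji and Fukushima [13] extended this to

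$$g_{\alpha\beta}(x)=\hat f_\alpha(x)-\hat f_\beta(x),\qquad0<\alpha<\beta,\tag{2}$$

now called the generalized D-gap function. Their analysis uses two classes of kernels. Translation invariance of $\phi$ underlies their stationary point theorem and their descent method. A uniformly Lipschitz gradient of $\phi(x,\cdot)$ yields the global error bound

$$\|x-x^*\|\le c\sqrt{g_{\alpha\beta}(x)}\quad\text{for all }x\in R^n,\tag{3}$$

provided that $F$ is strongly monotone and, in addition, $F$ is Lipschitz continuous, $S$ is compact, or $S=R^n$ [13, Theorem 4.1]. They ended by asking whether strong monotonicity alone suffices.

The closest earlier work is that of Huang and Ng [3], who gave a strongly monotone example in which the D-gap function does not provide an error bound. It is also known that strong monotonicity alone makes the level sets bounded [9, 10], and error bounds under other hypotheses have been obtained for nonsmooth and nonmonotone mappings [5, 6]. These results leave open on which sets (3) fails, what weaker bound survives on a given set, and whether a better translation invariant kernel would restore (3). We know of no earlier answers to these questions.

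We answer all three for $n\ge2$. The relevant feature of $S$ is its *horizon* $\Omega(t)$, the supremum of the norms of the points at which $S$ has a supporting hyperplane within distance $t$ of the origin.

First, suppose that the kernel has a uniformly Lipschitz gradient and that $\|\nabla F(x)\|\le L(\|x\|)$. For large residuals $t$, the best modulus of an error bound is then $t+\min\{tL(t),\Omega(t)\}$, up to constants (Theorem 3.1). It is linear only in the three cases of [13]. If the Jacobian is unrestricted, a modulus $\theta$ is valid on some unbounded set other than $R^n$ exactly when $\int_1^\infty dt/\theta(t)<\infty$.

Second, suppose that the kernel is translation invariant and may depend on $S$, but not on $F$. If the horizon is finite, a suitable kernel gives a Hölder bound for all strongly monotone $F$. Otherwise no kernel and no modulus work for all such $F$ (Theorem 4.1). The linear bound (3) can be achieved for all such $F$ exactly on compact sets, on $R^n$, and on the quasi-paraboloids defined in Section 4 (Theorem 4.2).

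## 2. Kernels and the horizon of the feasible set

In this section, we collect the properties of $\phi$ and $S$ used later. A *kernel* is a function $\phi:R^{2n}\to R$ satisfying the first four of the following conditions from [13].

**C.1** $\phi$ is of class $C^1$.

**C.2** $\phi\ge0$.

**C.3** For some $\lambda>0$, the function $\phi(x,\cdot)-\lambda\|\cdot\|^2$ is convex for every $x$.

**C.4** $\phi(x,y)$ vanishes exactly when $x=y$.

**C.5** $\nabla_x\phi=-\nabla_y\phi$. Equivalently, $\phi(x,y)=\psi(x-y)$ for some $\psi$.

**C.6** For some $M>0$, the mapping $\nabla_y\phi(x,\cdot)$ is $M$-Lipschitz for every $x$.

Since $\nabla_y\phi(x,x)=0$, every kernel satisfies

$$\phi(x,y)\ge\lambda\|x-y\|^2,\tag{4}$$

and C.6 gives

$$\|\nabla_y\phi(x,y)\|\le M\|x-y\|,\qquad\phi(x,y)\le\tfrac M2\|x-y\|^2.\tag{5}$$

Let $N(y)$ be the normal cone of $S$ at $y$, and let $y_\alpha(x)$ be the unique maximizer in (1). For $y\in S$,

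$$y=y_\alpha(x)\iff-F(x)-\alpha\nabla_y\phi(x,y)\in N(y).\tag{6}$$

We fix $0<\alpha<\beta$ and write $g=g_{\alpha\beta}$. By [13, Proposition 3.1], for all $x\in R^n$,

$$(\beta-\alpha)\phi(x,y_\beta(x))\le g(x)\le(\beta-\alpha)\phi(x,y_\alpha(x)).\tag{7}$$

A *modulus* is a continuous, strictly increasing function $\theta$ on $[0,\infty)$ with $\theta(0)=0$ and $\theta(t)\ge t$. We say that $g$ provides a *$\theta$-error bound* if, for some $c>0$,

$$\|x-x^*\|\le c\,\theta\big(c\sqrt{g(x)}\big)\quad\text{for all }x\in R^n.$$

For $\theta(t)=t$ this is (3). The letter $c$ denotes constants that may depend on all the data, including $F$, but not on $x$.

After a translation, we assume throughout that $0\in S$. Let $K\subset S$ be the recession cone of $S$. We use the following standard facts [11, Sections 8 and 27].

- Every cluster point of $y/\|y\|$, as $\|y\|\to\infty$ in $S$, belongs to $K$.
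- A linear function that is bounded above on $S$ is nonpositive on $K$.
- A linear function that is negative on $K\setminus\{0\}$ attains its maximum on $S$.

We call $(y,\nu)$ a *contact pair* if $y\in S$, $\nu\in N(y)$ and $\|\nu\|=1$. Then $\langle\nu,y\rangle\ge0$ is the distance from the origin to the corresponding supporting hyperplane. The horizon of $S$ is

$$\Omega(t)=\sup\{\|y\|:(y,\nu)\text{ is a contact pair},\ \langle\nu,y\rangle\le t\}\in[0,\infty],\tag{8}$$

where $\sup\emptyset=0$. We say that $S$ has *finite horizon* if $\Omega(t)<\infty$ for all $t\ge0$. Here are some examples.

- If $S$ is compact, $S=R^n$, or $n=1$, then $\Omega$ is bounded.
- Let $n\ge2$, $p>1$ and $S=\{(x',x_n):x_n\ge\|x'\|^p\}$. The tangent hyperplane at a distant point $y$ has distance asymptotic to $(1-1/p)\|y'\|$ from the origin. Hence $\Omega(t)$ has order $t^p$.
- Let $n\ge2$, and let $S\ne R^n$ be an unbounded polyhedron or cone. Its boundary is unbounded and is covered by supporting hyperplanes at bounded distance from the origin. Hence $\Omega(t)=\infty$ for large $t$.

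The first lemma identifies the sets with finite horizon. Its condition is a standard description of the continuous convex sets of Gale and Klee [2].

**Lemma 2.1** *The set $S$ has finite horizon if and only if every nonzero linear function that is bounded above on $S$ is negative on $K\setminus\{0\}$.*

**Proof.** Suppose that $\Omega(t)=\infty$. Take contact pairs with $\langle\nu^k,y^k\rangle\le t$ and $\|y^k\|\to\infty$. Along a subsequence, $\nu^k\to\nu$ and $y^k/\|y^k\|\to d\in K$. Then $\langle\nu,\cdot\rangle\le t$ on $S$ and $\langle\nu,d\rangle=0$.

Conversely, let $\nu$ and $d\in K$ be unit vectors with $\langle\nu,d\rangle=0$ and $\sigma=\sup_S\langle\nu,\cdot\rangle<\infty$. For $\tau>0$, the point $\tau d+(\sigma+1)\nu$ lies outside $S$. Its projection $y$ onto $S$ is a boundary point, and $\|y-\tau d\|\le\sigma+1$ because $\tau d\in S$. Any unit normal $\hat\nu$ at $y$ satisfies

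$$\langle\hat\nu,y\rangle\le\langle\hat\nu,y-\tau d\rangle\le\sigma+1.$$

Letting $\tau\to\infty$ gives $\Omega(\sigma+1)=\infty$. □

Next we show that an unbounded horizon must grow faster than linearly. The proof ends with Osgood's classical blow-up argument.

**Lemma 2.2** *Let $n\ge2$, and let $S$ be neither compact nor equal to $R^n$. Then, with the convention $1/\infty=0$,*

$$\int_0^\infty\frac{dt}{1+\Omega(t)}<\infty.$$

*In particular, $\Omega(t)/t\to\infty$ as $t\to\infty$.*

**Proof.** We may assume that the horizon is finite. Since $K\ne\{0\}$, $K\neq R^n$ and the unit sphere is connected, the boundary of $K$ contains a unit vector $d$. Let $\bar\nu$ be a unit normal to $K$ at $d$. Then $\langle\bar\nu,\cdot\rangle\le0$ on $K$ and $\langle\bar\nu,d\rangle=0$. By Lemma 2.1, $\langle\bar\nu,\cdot\rangle$ is unbounded above on $S$.

For $0<a\le1/2$, put

$$v(a)=\max_{z\in S}\{\langle\bar\nu,z\rangle-a\|z\|\}.$$

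The maximum is attained at some $z(a)$, since an unbounded upper level set would give a unit vector $\hat d\in K$ with $\langle\bar\nu,\hat d\rangle\ge a$. The function $v$ is nonnegative, convex and nonincreasing, and it tends to $\infty$ as $a\downarrow0$. Wherever it is differentiable, $v'(a)=-\|z(a)\|$.

If $z(a)\ne0$, the vector $\eta=\bar\nu-az(a)/\|z(a)\|$ lies in $N(z(a))$, with $\|\eta\|\ge1/2$ and $\langle\eta,z(a)\rangle=v(a)$. Hence $-v'(a)\le\Omega(2v(a))$ almost everywhere, and

$$\int_{v(1/2)}^\infty\frac{dt}{1+\Omega(2t)}=\int_0^{1/2}\frac{-v'(a)\,da}{1+\Omega(2v(a))}\le\frac12.$$

The last assertion holds because a nonnegative, nonincreasing, integrable function is $o(1/t)$. □

The last lemma of this section gives two estimates. The first is the usual residual argument, as in [7], with a shifted comparison point. The second does not involve the growth of $F$.

**Lemma 2.3** *Let $\phi$ satisfy C.1–C.4, and let $F$ be strongly monotone with constant $\mu$. For $x\in R^n$, put $y=y_\beta(x)$, $r=x-y$ and $w=-\beta\nabla_y\phi(x,y)$. Then*

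$$\|x-x^*\|\le\|r\|+\mu^{-1}\big(\|w\|+\|F(x^*+r)-F(x^*)\|\big),\tag{9}$$

$$\|x\|\le\max\big\{\|r\|+\Omega(\|r\|),\ \mu^{-1}(\|w\|+\|F(0)\|)\big\}.\tag{10}$$

**Proof.** By (6), $F(x)=w-\eta$ with $\eta\in N(y)$. We have $x-(x^*+r)=y-x^*$, $\langle\eta,y-x^*\rangle\ge0$ and $\langle F(x^*),y-x^*\rangle\ge0$. Therefore

$$\mu\|y-x^*\|^2\le\langle F(x)-F(x^*+r),y-x^*\rangle\le\langle w+F(x^*)-F(x^*+r),y-x^*\rangle,$$

which proves (9).

If $\langle\eta,x\rangle\ge0$, then $\mu\|x\|^2\le\langle F(x)-F(0),x\rangle\le\langle w-F(0),x\rangle$. If $\langle\eta,x\rangle<0$, then $\nu=\eta/\|\eta\|$ satisfies $\langle\nu,y\rangle=\langle\nu,x\rangle-\langle\nu,r\rangle\le\|r\|$, so that $\|y\|\le\Omega(\|r\|)$. This proves (10). □

Suppose that C.6 holds, or that $\phi(x,y)=\psi(x-y)$ with $\nabla\psi$ locally Lipschitz. Then $\|w\|\le c\|r\|$ for $\|r\|\le1$. Since $F$ is Lipschitz continuous on the unit ball around $x^*$, we obtain from (9), (4) and (7) that

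$$\|x-x^*\|\le c\sqrt{g(x)}\quad\text{whenever }\|x-y_\beta(x)\|\le1.\tag{11}$$

## 3. Kernels with a Lipschitz gradient

In this section, we determine all error bounds that hold under C.6. For a nondecreasing function $L:[0,\infty)\to[1,\infty]$, let $\mathcal F_L$ be the class of strongly monotone mappings with $\|\nabla F(x)\|\le L(\|x\|)$ for all $x$. The choice $L\equiv\infty$ gives all strongly monotone mappings.

The lower bound rests on two lemmas. The first supplies contact points of a prescribed size.

**Lemma 3.1** *Let $t>0$ and $0<2\rho<\Omega(t)$. Then there is a contact pair $(y,\nu)$ with $\big|\|y\|-\rho\big|\le2t$ and $\langle\nu,y\rangle\le4t$.*

**Proof.** Take a contact pair $(\bar y,\bar\nu)$ with $\|\bar y\|>2\rho$ and $\langle\bar\nu,\bar y\rangle\le t$. Put $z=\rho\bar y/\|\bar y\|\in S$. Since $\langle\bar\nu,z+2t\bar\nu\rangle\ge2t$, the point $z+2t\bar\nu$ lies outside $S$. Its projection $y$ onto $S$ is a boundary point with $\|y-z\|\le2t$. For a unit normal $\nu$ at $y$,

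$$\langle\nu,y\rangle\le\frac{\rho}{\|\bar y\|}\langle\nu,\bar y\rangle+2t\le\frac12\langle\nu,y\rangle+2t.\qquad\square$$

The second lemma switches on a skew-symmetric linear mapping outside a ball without losing monotonicity.

**Lemma 3.2** *There are a constant $c_0\ge1$ and a mapping $P:R^n\to R^n$, with $\|P(z)\|\le c_0$ and $\langle P(z),z\rangle\ge0$ for all $z$, such that the following holds. For every skew-symmetric matrix $A$ with $\|A\|\le1$, there is a monotone $C^\infty$ mapping $T_A$ satisfying*

(a) *$T_A(z)=0$ for $\|z\|\le1$, and $T_A(z)=Az+P(z)$ for $\|z\|\ge3$;*

(b) *$\|\nabla T_A(z)\|\le c_0$ and $0\le\langle T_A(z),z\rangle\le c_0\|z\|$ for all $z$.*

**Proof.** Let $\chi$ be a smooth function equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. The symmetric part of the Jacobian of $\chi(\|z\|)Az$ vanishes outside the shell $2\le\|z\|\le3$. On the shell, its norm is at most $3\max|\chi'|$.

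Let $H$ be smooth, with $H=0$ on $[0,1]$, $H''>0$ on $(1,4)$ and $H''=0$ on $[4,\infty)$. The convex function $H(\|z\|)$ has bounded gradient and Hessian, and its Hessian is uniformly positive definite on the shell. Let $P$ be a sufficiently large multiple of its gradient, and put $T_A(z)=\chi(\|z\|)Az+P(z)$. □

We can now characterize the valid moduli.

**Theorem 3.1** *Let $\phi$ satisfy C.1–C.4 and C.6, and let $\theta$ be a modulus. Then $g$ provides a $\theta$-error bound for every $F\in\mathcal F_L$ if and only if there is $c>0$ such that*

$$\min\{tL(t),\Omega(t)\}\le c\,\theta(ct)\quad\text{for all }t\ge1.\tag{12}$$

*If (12) fails, the bound fails for a mapping $F\in\mathcal F_L$ of class $C^\infty$.*

**Proof.** Suppose that (12) holds, and use the notation of Lemma 2.3. By (11), we may assume $\|r\|\ge1$. Put $t=(1+\|x^*\|)\|r\|$. By (5), inequality (9) gives $\|x-x^*\|\le c\,tL(t)$, and inequality (10) gives $\|x-x^*\|\le c(t+\Omega(t))$. Hence

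$$\|x-x^*\|\le c\big(t+\min\{tL(t),\Omega(t)\}\big).$$

Since $t\le\theta(t)$, and $t\le c\sqrt{g(x)}$ by (4) and (7), the $\theta$-error bound follows.

Now suppose that (12) fails. For every positive integer $k$, there is $t_k\ge1$ with

$$\min\{t_kL(t_k),\Omega(t_k)\}>k\theta(kt_k).$$

We may assume $t_k\to\infty$. This is automatic if the left side of (12) is finite for all $t$, and otherwise every sufficiently large $t_k$ will do. Put $\ell_k=k\theta(kt_k)/(4c_0t_k)$. Then

$$\ell_k\to\infty,\qquad4c_0\ell_k<L(t_k),\qquad\ell_kt_k<\Omega(t_k).\tag{13}$$

Let $(y^k,\nu^k)$ be given by Lemma 3.1 with $t=t_k$ and $\rho=\ell_kt_k/2$. Put

$$x^k=y^k-(2c_0+6)t_k\nu^k,\qquad w^k=-\alpha\nabla_y\phi(x^k,y^k).$$

By Lemma 3.1 and (5),

$$\|x^k\|=\tfrac12\ell_kt_k+O(t_k),\qquad-\langle\nu^k,x^k\rangle\ge2(1+c_0)t_k,\qquad\|w^k\|=O(t_k).\tag{14}$$

We construct inductively an infinite index set $I$ and skew-symmetric matrices $A_k$ with $\|A_k\|\le1$, such that

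$$F(z)=\tfrac12z+\sum_{k\in I}\ell_kt_k\,T_{A_k}(z/t_k)\tag{15}$$

satisfies $y_\alpha(x^k)=y^k$ for all $k\in I$.

Suppose that finitely many indices have been chosen, and let $G$ be the corresponding partial sum, including the term $z/2$. Then $G$ is Lipschitz continuous, $G(0)=0$, and for some constant $B$,

$$\tfrac12\|z\|^2\le\langle G(z),z\rangle\le\tfrac12\|z\|^2+B\|z\|.$$

Consider a large new index $k$, and omit it from the notation. Put $v=G(x)+\ell tP(x/t)-w$. As $k\to\infty$, (13) and (14) give $B+\|w\|=o(\|x\|)$ and $\|v\|=o(\ell\|x\|)$. For large $k$, we therefore have $3t\le\|x\|\le\ell t$, $\|v\|\le\ell\|x\|/2$ and

$$0\le\langle v,x\rangle\le\|x\|^2+c_0\ell t\|x\|\le(1+c_0)\ell t\|x\|.$$

By (14), the number $\tau=-\langle v,x\rangle/\langle\nu,x\rangle$ lies in $[0,\ell\|x\|/2]$. Thus $q=-(v+\tau\nu)/\ell$ is orthogonal to $x$, and $\|q\|\le\|x\|$. The skew-symmetric matrix $A=(qx^T-xq^T)/\|x\|^2$ satisfies $\|A\|\le1$ and $Ax=q$. Consequently,

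$$G(x)+\ell t\,T_A(x/t)=w-\tau\nu.\tag{16}$$

We also take $k$ so large that $t_k>\|x^j\|$ and $\ell_k\ge2\ell_j$ for every earlier index $j$. This completes the inductive step.

The sum (15) is locally finite. Hence $F$ is of class $C^\infty$ and strongly monotone, and $F(0)=0$ gives $x^*=0$. Since the chosen $\ell_k$ at least double, (13) yields

$$\|\nabla F(z)\|\le\tfrac12+c_0\sum_{k\in I,\ t_k\le\|z\|}\ell_k\le\tfrac12+\tfrac12L(\|z\|)\le L(\|z\|).$$

Later terms of (15) vanish at $x^k$, so (16) and (6) give $y_\alpha(x^k)=y^k$. By (7) and (5), $\sqrt{g(x^k)}=O(t_k)$. On the other hand, (14) gives $\|x^k\|\ge k\theta(kt_k)/(16c_0)$ for large $k\in I$. Hence $g$ provides no $\theta$-error bound. □

Taking $\theta(t)=t$ and using Lemma 2.2, we see that the three alternatives in [13, Theorem 4.1] form a complete list.

**Corollary 3.1** *Let $n\ge2$, and let $\phi$ satisfy C.1–C.4 and C.6. Then (3) holds for every $F\in\mathcal F_L$ if and only if $L$ is bounded, $S$ is compact, or $S=R^n$.* □

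Thus, on every other set, arbitrarily slow growth of the Jacobian is enough to destroy (3). Weaker bounds may survive. On the set $x_n\ge\|x'\|^p$ with $p>1$, Theorem 3.1 gives $\|x-x^*\|\le c(g(x)^{1/2}+g(x)^{p/2})$ for every strongly monotone $F$, and the exponent $p/2$ cannot be lowered. The next result shows how close to (3) one can come.

**Corollary 3.2** *Let $n\ge2$, let $\phi$ satisfy C.1–C.4 and C.6, and let $\theta$ be a modulus. The following are equivalent.*

(a) *There is a closed convex set, neither compact nor equal to $R^n$, on which $g$ provides a $\theta$-error bound for every strongly monotone $F$.*

(b) $\int_1^\infty dt/\theta(t)<\infty$.

**Proof.** That (a) implies (b) follows from Theorem 3.1 with $L\equiv\infty$ and Lemma 2.2.

Assume (b). Put $a(t)=\int_t^\infty du/\theta(u)$ and $b=1+a(1)$, and define

$$h(s)=\min_{t\ge1}\{t+a(t)s\}\quad(s\ge0),\qquad S=\{(x',x_n):x_n\ge0,\ \|x'\|\le h(x_n)\}.$$

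Since $h$ is concave and positive, $S$ is convex and unbounded. Every $y\in S$ satisfies $\|y\|\le1+by_n$.

For $s=\theta(t)$ with $t>1$, the minimum is attained only at $t$, and $h'(s)=a(t)$. The only supporting hyperplane at a boundary point $y$ of that height is $\langle e,x'\rangle-a(t)x_n=t$, where $e=y'/\|y'\|$. Its distance from the origin is at least $t/b$. Hence $\Omega(t)\le1+b\theta(bt)$ for $t\ge1$, and Theorem 3.1 applies. □

For example, a modulus of order $t(\log t)^{1+\varepsilon}$ at infinity is possible for each $\varepsilon>0$, whereas one of order $t\log t$ is not.

## 4. Translation invariant kernels

In this section, we replace C.6 by C.5. Thus $\phi(x,y)=\psi(x-y)$, where $\psi$ is strongly convex and $C^1$, with $\psi\ge\psi(0)=0$. The function $\psi$ may grow arbitrarily fast, and at different rates in different directions.

All counterexamples in this section come from the following lemma. They are gradient mappings, built by the familiar device of adding convex ridge functions.

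**Lemma 4.1** *Let $\phi$ satisfy C.1–C.5. For $k$ in an infinite set of positive integers, let $y^k\in S$, $r^k\in R^n$ and $x^k=y^k+r^k$. Assume one of the following.*

(a) *For every $k$, there is a contact pair $(y^k,\nu^k)$ with $\langle\nu^k,x^k\rangle<-k$.*

(b) *For every $k$, $\langle\nabla\psi(r^k),x^k\rangle>\frac12\|x^k\|^2+k\|\nabla\psi(r^k)\|$.*

*Then there is a strongly convex $C^\infty$ function $f$ such that, for $F=\nabla f$, we have $x^*=0$ and $g(x^k)\le(\beta-\alpha)\psi(r^k)$ for infinitely many $k$.*

**Proof.** In case (a), put $u^k=\alpha\nabla\psi(r^k)-\tau_k\nu^k$ with $\tau_k>0$ sufficiently large. In case (b), put $u^k=\alpha\nabla\psi(r^k)$. In both cases, with $\mu=\alpha/4$,

$$\langle u^k,x^k\rangle>2\mu\|x^k\|^2+k\|u^k\|.\tag{17}$$

In particular, $\|x^k\|>k$ and $\|u^k\|>2\mu\|x^k\|$. By (6) and (7), it suffices to arrange $\nabla f(0)=0$ and $\nabla f(x^k)=u^k$ for infinitely many $k$.

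Fix a convex $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,-1]$ and $\chi'=1$ on $[0,\infty)$. We start from $\frac\mu2\|x\|^2$ and add convex functions with bounded gradients, one at a time. Let $H$ be the sum of those already added. For a large new index $k$, (17) shows that $p=u^k-\mu x^k-\nabla H(x^k)$ satisfies

$$\langle p,x^k\rangle\ge\tfrac14\langle u^k,x^k\rangle,\qquad\|p\|\le2\|u^k\|.$$

Hence $e=p/\|p\|$ satisfies $\langle e,x^k\rangle\ge k/8$. We add the function $\|p\|\chi(\langle e,x-x^k\rangle)$. Its gradient at $x^k$ is $p$, and it vanishes on the ball $\|x\|\le k/8-1$. For large $k$, the interior of this ball contains the origin and all points chosen earlier. The resulting sum $f$ is locally finite and has the required properties. □

We first decide when any error bound is available.

**Theorem 4.1** (a) *Suppose that $S$ has finite horizon, and let $q>2$. Then there is a kernel satisfying C.1–C.5 for which $g$ provides a $\theta$-error bound with $\theta(t)=t+t^q$ for every strongly monotone $F$.*

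(b) *Suppose that $S$ does not have finite horizon. Then, for every kernel satisfying C.1–C.5 and every modulus $\theta$, the $\theta$-error bound fails for the gradient of some strongly convex $C^\infty$ function.*

**Proof.** (a) Take a nondecreasing, locally Lipschitz function $A$ with $A(t)\ge1+2\Omega(t+1)$. Choose $h_0\ge1$ with $h_0^{2-q}/(q-2)<1/2$, and solve

$$h'(t)=\min\{h(t)^{q-1},A(t)\},\qquad h(0)=h_0.$$

The solution exists on $[0,\infty)$, and $h'$ is positive, nondecreasing and locally Lipschitz.

The inequality $h^{q-1}\le A(t)$ cannot hold throughout $[t,t+1/2]$. Indeed, we would then have $h'=h^{q-1}$ there, and $h$ would blow up on that interval. Hence $h'\ge A(t)$ on $[t+1/2,t+1]$. It follows that $h(t)\ge\Omega(t)$ for $t\ge1$.

Put $\psi(z)=\|z\|^2+(h(\|z\|)-h_0)^2$. This defines a kernel satisfying C.1–C.5, and $\nabla\psi$ is locally Lipschitz. For $\|r\|\ge1$, we have $h(\|r\|)\le c\sqrt{\psi(r)}$, and so

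$$\|r\|+\Omega(\|r\|)\le c\sqrt{\psi(r)},\qquad\|\nabla\psi(r)\|\le2\|r\|+2h(\|r\|)^q\le c\,\psi(r)^{q/2}.$$

The assertion follows from (10), (7) and (11).

(b) Let $\Omega(t_0)=\infty$, and put $m_k=(\beta-\alpha)\max\{\psi(z):\|z\|\le t_0+k+1\}$. Choose a contact pair with $\langle\nu^k,y^k\rangle\le t_0$ and with $\|y^k\|$ so large that $x^k=y^k-(t_0+k+1)\nu^k$ satisfies $\|x^k\|>k\theta(k\sqrt{m_k})$. Lemma 4.1(a) gives a gradient mapping with $x^*=0$ and $g(x^k)\le m_k$ for infinitely many $k$. □

We turn to the linear bound (3). Let $n\ge2$, and suppose that $K$ is a ray. Choose orthonormal coordinates $x=(x',x_n)$ in which $K$ is generated by $e_n=(0,1)$. The cross sections

$$C_s=\{x'\in R^{n-1}:(x',s)\in S\},\qquad s\ge0,$$

are compact and convex, contain $0$, and increase with $s$.

**Definition 4.1** The set $S$ is a *quasi-paraboloid* if it has nonempty interior, its recession cone is a ray, and there are $\Lambda>1$ and $s_0>0$ such that

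$$-2C_s\subset C_{\Lambda s}\subset\frac\Lambda2\,C_s\quad\text{for all }s\ge s_0.\tag{18}$$

The first inclusion requires the sections to be roughly symmetric and to grow at least like a positive power of $s$. The second limits their growth to a power less than one. They resemble the $\Delta_2$ and $\nabla_2$ conditions for Orlicz functions. Applying the first inclusion twice gives

$$4C_s\subset C_{\Lambda^2s}\quad\text{for all }s\ge s_0.\tag{19}$$

By increasing $s_0$, we may assume that $C_{s_0}$ has nonempty interior.

The set $x_n\ge\sum_{i<n}|x_i|^{p_i}$, with all $p_i>1$, is a quasi-paraboloid. The planar epigraphs of

$$\cosh t-1,\qquad|t|\log(1+|t|),\qquad t^2+\max\{t,0\}^3$$

are not, although they have finite horizon. Their sections, respectively, grow too slowly, grow too fast, and are too asymmetric.

On a quasi-paraboloid, we use a kernel whose level sets follow the cross sections.

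**Lemma 4.2** *Let $S$ be a quasi-paraboloid. Then there is an even $C^1$ function $h\ge0$ on $R^{n-1}$ such that $h(0)=0$, $\sqrt h$ is convex, $\nabla h$ is locally Lipschitz, and for some $c_1\ge1$,*

$$C_s\subset\{h\le c_1s^2\},\qquad\{h\le s^2\}\subset C_{c_1s}\qquad\text{for all }s\ge s_0.\tag{20}$$

**Proof.** For $j\ge0$, put $s_j=\Lambda^js_0$ and $B_j=\operatorname{conv}(C_{s_j}\cup-C_{s_j})$. By (18),

$$2B_j\subset B_{j+1}\subset\tfrac\Lambda2B_j,\qquad B_j\subset C_{s_{j+1}}.$$

By John's theorem [4], every origin-symmetric convex body $B$ in dimension at most $n$ lies in an origin-centered ellipsoid contained in $\sqrt nB$. Thus there are inner product norms $p_j$ with $B_j\subset\{p_j\le1\}\subset\sqrt nB_j$. Define

$$h(z')=\sum_{j\ge0}s_j^2\max\{p_j(z')-1,0\}^2.$$

The sum is locally finite because $B_j\supset2^jB_0$. Each term has a Lipschitz gradient. The function $\sqrt h$ is convex, being the Euclidean norm of a family of nonnegative convex functions.

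Given $s\ge s_0$, choose $m$ with $s<s_m\le\Lambda s$. On $B_m\supset C_s$, the terms with $j\ge m$ vanish, and hence

$$h\le\sum_{j<m}s_j^2(\Lambda/2)^{2(m-j)}\le s_m^2\le\Lambda^2s^2.$$

Conversely, $h(z')\le s^2$ implies $p_m(z')<2$, so that $z'\in2\sqrt nB_m\subset B_{m+n}\subset C_{s_{m+n+1}}$. Thus (20) holds with $c_1=\Lambda^{n+2}$. □

**Proposition 4.1** *Let $S$ be a quasi-paraboloid, and let $h$ have the properties in Lemma 4.2. Then $\psi(z)=\|z\|^2+h(z')$ defines a kernel satisfying C.1–C.5 for which (3) holds for every strongly monotone $F$.*

**Proof.** Conditions C.1–C.5 are immediate. Write $y=y_\beta(x)$ and $r=x-y$. We claim that

$$\liminf_{\|x\|\to\infty}\psi(r)/\|x\|^2>0.\tag{21}$$

This proves (3) outside a ball, by (7). Inside the ball, (3) follows from (11) when $\|r\|\le1$, and from $g(x)\ge\beta-\alpha$ when $\|r\|\ge1$.

Suppose that (21) fails, and consider a sequence with $\|x\|\to\infty$ and $\psi(r)=o(\|x\|^2)$. All statements below refer to sufficiently late terms of this sequence. We have $\|r\|=o(\|x\|)$ and $y/\|y\|\to e_n$, so the height $s=y_n$ satisfies $s/\|x\|\to1$. Since $h(r')=o(s^2)$ and $h$ is even, (20) gives

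$$\pm r'\in C_{s/\Lambda^3}.\tag{22}$$

By (6), $F(x)=\beta\nabla\psi(r)-\eta$ with $\eta\in N(y)$. We estimate the inner product of each term with $x$.

By (22) and (19), $y'+2r'\in3C_s\subset C_{\Lambda^2s}$. Hence (20) gives $\psi(x+r)=\psi(y+2r)=O(s^2)$. Since $\sqrt\psi$ is convex,

$$\langle\nabla\psi(r),x\rangle\le2\sqrt{\psi(r)}\sqrt{\psi(x+r)}=o(\|x\|^2).\tag{23}$$

Next, put $\sigma=\langle\eta,y\rangle=\max_S\langle\eta,\cdot\rangle\ge0$, and note that $\eta_n\le0$. The second inclusion in (18) gives $(2y'/\Lambda,s/\Lambda)\in S$. Thus $2\sigma+|\eta_n|s\le\Lambda\sigma$, and in particular $|\eta_n|s\le\Lambda\sigma$. By (22) and (19), we also have $(-4r',s/\Lambda)\in S$, so that

$$-4\langle\eta',r'\rangle\le\sigma+|\eta_n|s/\Lambda\le2\sigma.$$

Moreover, $|\eta_nr_n|\le\Lambda\sigma|r_n|/s\le\sigma/2$. Consequently,

$$\langle\eta,x\rangle=\sigma+\langle\eta',r'\rangle+\eta_nr_n\ge0.$$

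Together with (23), this gives $\langle F(x),x\rangle\le o(\|x\|^2)$. But strong monotonicity gives $\langle F(x),x\rangle\ge\mu\|x\|^2-\|F(0)\|\|x\|$. This contradiction proves (21). □

For the set $x_n\ge\sum_{i<n}|x_i|^{p_i}$ with all $p_i>1$, the function $h(z')=\sum_{i<n}|z_i|^{2p_i}$ has the required properties. In particular, on the parabolic region $x_2\ge x_1^2$, the kernel with $\psi(z)=\|z\|^2+z_1^4$ gives (3) for all strongly monotone mappings. By Corollary 3.1, no kernel satisfying C.6 does so.

For the converse, we show that the existence of a suitable kernel forces an inequality involving only $S$.

**Lemma 4.3** *Let $S$ be unbounded, and let $\phi$ satisfy C.1–C.5. Suppose that (3) holds whenever $F$ is the gradient of a strongly convex $C^\infty$ function. Then $S$ has finite horizon, and there is $T\ge1$ with the following property. For each positive integer $m$ and all $y\in S$ of sufficiently large norm, depending on $m$,*

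$$-\langle\nu,z\rangle\le\frac{2T}m\langle\nu,y\rangle\quad\text{for all }\nu\in N(y)\text{ and all }z\in S\text{ with }\|z\|\le2^{1-m}\|y\|.\tag{24}$$

**Proof.** The horizon is finite by Theorem 4.1(b). We first claim that there is $T\ge1$ such that, whenever $y\in S$, $\|y\|\ge T$ and $\psi(r)\le\|y\|^2/T$,

$$\langle\nu,y+r\rangle\ge-T\quad\text{for all unit }\nu\in N(y),\tag{25}$$

$$\langle\nabla\psi(r),y\rangle\le\|y\|^2+T\|\nabla\psi(r)\|.\tag{26}$$

Otherwise, one of these inequalities fails with $T=k$ at some $(y^k,r^k)$ for infinitely many $k$. Put $x^k=y^k+r^k$. By (4), $\|x^k\|/\|y^k\|\to1$. If (25) fails, Lemma 4.1(a) applies. If (26) fails, Lemma 4.1(b) applies for large $k$, because $\langle\nabla\psi(r),r\rangle\ge0$. In either case, we obtain a gradient mapping with $x^*=0$ and $g(x^k)=o(\|x^k\|^2)$ along a subsequence. This contradicts (3) and proves the claim.

It suffices to prove (24) for a contact pair $(y,\nu)$. Put $R_i=2^{-i}\|y\|$, assume $R_{m-1}\ge T$, and let $z\in S$ satisfy $\|z\|\le R_{m-1}$. For $0\le i\le m$, let $r^i$ maximize $-\langle\nu,r\rangle$ subject to $\psi(r)\le R_i^2/T$. Then

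$$\psi(r^i)=R_i^2/T,\qquad\nabla\psi(r^i)=-\gamma_i\nu\quad\text{with }\gamma_i>0.$$

For $i<m$, move $z$ along a recession direction to a point $z^i\in S$ with $\|z^i\|=R_i$. This does not decrease $-\langle\nu,\cdot\rangle$. Applying (26) to $(z^i,r^i)$, we obtain

$$-\langle\nu,z\rangle-T\le R_i^2/\gamma_i.$$

By the convexity of $\psi$,

$$\gamma_i\langle\nu,r^{i+1}-r^i\rangle\ge\psi(r^i)-\psi(r^{i+1})=\frac{3R_i^2}{4T}.$$

We combine these two inequalities and sum over $i=0,\dots,m-1$. Since $\langle\nu,r^m\rangle\le0$, and $-\langle\nu,r^0\rangle\le\langle\nu,y\rangle+T$ by (25), we get

$$m\big(-\langle\nu,z\rangle-T\big)\le\frac{4T}3\langle\nu,r^m-r^0\rangle\le\frac{4T}3\big(\langle\nu,y\rangle+T\big).$$

Because the horizon is finite, $\langle\nu,y\rangle\to\infty$ as $\|y\|\to\infty$, uniformly over contact pairs. For fixed $m$, the additive constants can therefore be absorbed, and (24) follows. □

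We are now in a position to prove the classification.

**Theorem 4.2** *Let $n\ge2$ and $0<\alpha<\beta$, and let $S\subset R^n$ be a closed convex set containing the origin. The following are equivalent.*

(a) *There is a kernel satisfying C.1–C.5 for which (3) holds for every strongly monotone $F$.*

(b) *There is a kernel satisfying C.1–C.5 for which (3) holds whenever $F$ is the gradient of a strongly convex $C^\infty$ function.*

(c) *$S$ is compact, $S=R^n$, or $S$ is a quasi-paraboloid.*

**Proof.** That (c) implies (a) follows from Corollary 3.1 with the quadratic kernel and from Proposition 4.1. Clearly (a) implies (b).

Assume (b), and let $S$ be neither compact nor equal to $R^n$. By Lemma 4.3, the horizon is finite and (24) holds. By Lemma 2.1, no nonzero linear function vanishes on $S$, so $S$ has nonempty interior. Fix a unit normal $\nu^0$ at some boundary point of $S$. By Lemma 2.1, $\langle\nu^0,\cdot\rangle<0$ on $K\setminus\{0\}$. In particular, $K$ contains no line.

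First, we show that $K$ is a ray. Suppose that its linear span $V$ has dimension at least two. Since $K\ne V$, the boundary of $K$ relative to $V$ contains a unit vector. Let $\bar\nu\in V$ be a unit normal to $K$ at that vector. By Lemma 2.1, $\langle\bar\nu,\cdot\rangle$ is unbounded above on $S$.

For $\nu^k=\bar\nu+\nu^0/k$, the function $\langle\nu^k,\cdot\rangle$ is negative on $K\setminus\{0\}$, so it attains its maximum on $S$ at some $y^k$. These maximum values tend to $\infty$, and hence $\|y^k\|\to\infty$. Along a subsequence, $y^k/\|y^k\|\to\hat d\in K$. For any unit vector $d\in K$, apply (24) with $m=1$ and $z=\|y^k\|d$. Dividing by $\|y^k\|$ and passing to the limit gives

$$0\le-\langle\bar\nu,d\rangle\le2T\langle\bar\nu,\hat d\rangle\le0.$$

Thus $\bar\nu$ is orthogonal to $V$, which is impossible. Hence $K$ is a ray.

It remains to prove (18). For a unit vector $e\in R^{n-1}$, put

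$$w_e(s)=\max\{\langle e,x'\rangle:(x',s)\in S\}.$$

This function is concave on the interval of heights attained in $S$. It is nonnegative and nondecreasing on $[0,\infty)$. For $s>0$, let $a\ge0$ be its right derivative at $s$, and let $y=(y',s)$ attain the maximum. By concavity,

$$\nu=(e,-a)\in N(y),\qquad\langle\nu,y\rangle=w_e(s)-as.$$

Since $\|y\|\ge s$, inequality (24) applies for all large $s$, uniformly in $e$.

Taking $m=1$ and $z=(0,s)$ gives $as\le2T(w_e(s)-as)$. In other words, $as\le\kappa w_e(s)$ with $\kappa=2T/(2T+1)<1$. Thus $s^{-\kappa}w_e(s)$ is nonincreasing for large $s$. As $e$ is arbitrary,

$$C_{\Lambda s}\subset\Lambda^\kappa C_s\quad\text{for all }\Lambda>1\text{ and all large }s.$$

Choose an integer $m\ge4T$ so large that $\Lambda=2^m$ satisfies $\Lambda^\kappa\le\Lambda/2$. This gives the second inclusion in (18).

Finally, let $z=(z',s/\Lambda)$ with $z'\in C_{s/\Lambda}$. Since $K$ is the ray generated by $e_n$, for large $s$ all such points satisfy $\|z\|\le2s/\Lambda\le2^{1-m}\|y\|$. Inequality (24) gives

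$$-\langle e,z'\rangle+as/\Lambda\le\tfrac12\big(w_e(s)-as\big),$$

and hence $\langle e,-2z'\rangle\le w_e(s)$. This holds for every $e$, so $-2C_{s/\Lambda}\subset C_s$ for all large $s$. This is the first inclusion in (18). □

Since (a) is invariant under translations of $S$, the theorem also shows that Definition 4.1 does not depend on which point of $S$ is taken as the origin.

## 5. Concluding remarks

We have settled the closing question of [13] set by set, in dimension $n\ge2$, for kernels satisfying C.5 or C.6. Under C.6, the three known cases are the only ones, and Theorem 3.1 describes what remains true elsewhere. Under C.5, the freedom to choose the kernel adds exactly the quasi-paraboloids. On these sets the linear bound is obtained together with the stationary point property of [13, Theorem 3.3], which needs only C.1–C.5 and a positive definite Jacobian. On unbounded polyhedra and cones other than $R^n$, including the nonnegative orthant, no kernel of either class admits a modulus valid for all strongly monotone mappings.

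Our negative results concern bounds required on all of $R^n$, and they do not cover kernels that satisfy neither C.5 nor C.6. One quantitative question also remains. If $S$ has finite horizon but is not listed in Theorem 4.2(c), translation invariant kernels achieve every modulus $t+t^q$ with $q>2$, but not the linear one. Which moduli in between can be achieved on a given set?

## References

[1] Fukushima, M., Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Mathematical Programming*, Vol. 53, pp. 99–110, 1992.

[2] Gale, D. and Klee, V., Continuous convex sets, *Mathematica Scandinavica*, Vol. 7, pp. 379–391, 1959.

[3] Huang, L.R. and Ng, K.F., Equivalent optimization formulations and error bounds for variational inequality problems, *Journal of Optimization Theory and Applications*, Vol. 125, pp. 299–314, 2005.

[4] John, F., Extremum problems with inequalities as subsidiary conditions, *Studies and Essays Presented to R. Courant on his 60th Birthday*, Interscience, New York, pp. 187–204, 1948.

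[5] Li, G. and Ng, K.F., Error bounds of generalized D-gap functions for nonsmooth and nonmonotone variational inequality problems, *SIAM Journal on Optimization*, Vol. 20, pp. 667–690, 2009.

[6] Li, M.H., Meng, K.W. and Yang, X.Q., Kurdyka-Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems, *Journal of Global Optimization*, doi:10.1007/s10898-025-01558-6, 2025.

[7] Pang, J.-S., A posteriori error bounds for the linearly-constrained variational inequality problem, *Mathematics of Operations Research*, Vol. 12, pp. 474–484, 1987.

[8] Peng, J.M., Equivalence of variational inequality problems to unconstrained minimization, *Mathematical Programming*, Vol. 78, pp. 347–355, 1997.

[9] Peng, J.M. and Fukushima, M., A hybrid Newton method for solving the variational inequality problem via the D-gap function, *Mathematical Programming*, Vol. 86, pp. 367–386, 1999.

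[10] Qu, B., Wang, C.Y. and Zhang, J.Z., Convergence and error bound of a method for solving variational inequality problems via the generalized D-gap function, *Journal of Optimization Theory and Applications*, Vol. 119, pp. 535–552, 2003.

[11] Rockafellar, R.T., *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[12] Wu, J.H., Florian, M. and Marcotte, P., A general descent framework for the monotone variational inequality problem, *Mathematical Programming*, Vol. 61, pp. 281–300, 1993.

[13] Yamashita, N., Taji, K. and Fukushima, M., Unconstrained optimization reformulations of variational inequality problems, *Journal of Optimization Theory and Applications*, Vol. 92, pp. 439–456, 1997. Statement numbers refer to the version of August 18, 1995.
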